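# Complete Spherical Reduction in Three or More Variables: The Worst-Case Overheads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wood and Baritompa accelerated the deepest point multidimensional bisection algorithm by combining complete reduction with spherical reduction. In fixed dimension, either procedure alone leaves a bracket made up of polynomially many simplexes. We prove two lower bounds for the combination, in exact arithmetic and in every fixed dimension $n\ge3$. Firstly, for each $k$ there is a Lipschitz function whose bracket, within $k$ evaluations, requires $2^{\Omega(k)}$ standard simplexes. Secondly, it is NP-hard to decide whether a run with a given tolerance evaluates the function in a given ball, even when the number of evaluations is at most linear in the length of the input. Rounding the dummy simplexes restores a polynomial bound on storage.

**Key words.** Bisection, global optimisation, spherical reduction, simplex, lower bound, NP-hardness.

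**Mathematics Subject Classifications (2020).** 90C26, 65K05, 68Q17.

## 1. Introduction

Multidimensional bisection [9, 10] encloses the global minima of a Lipschitz function of $n$ variables in a union of similar simplexes. Zhang, Wood and Baritompa [11] compared its deepest point form $A$ with three accelerations. Complete reduction, $A^c$, applies each evaluation to every simplex. Spherical reduction, $A^s$, enlarges the cone removed from the evaluated simplex. Complete spherical reduction, $A^{cs}$, does both, and performed best in their trials. They left open how far a better data structure would lower the overheads of the accelerated methods ([11], §3, Remark (v)).

The number of evaluations needed in Lipschitz optimisation has since been studied closely [1, 12]. The storage needed by $A^c$ is also understood. Its simplexes correspond to the maximal empty orthants of computational geometry, or the local upper bounds of multi-objective optimisation. After $k$ evaluations there are $O(k^{\lfloor (n+1)/2\rfloor})$ of these [6, 7]. This theory does not cover $A^{cs}$, where the cone removed varies from one simplex to another, and we know of no earlier bound on the overheads of $A^{cs}$.

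This paper shows that, for each $n\ge3$, the polynomial bound does not survive the combination. We review the algorithm in §2, and in §3 construct functions on which its run can be prescribed. In §4 we ask "How many simplexes must be kept?" The worst case is $2^{\Theta(k)}$, even if all redundant simplexes are discarded. In §5 we ask "Could another representation do better?" Unless P = NP, none can reproduce the run in polynomial time. In §6 we give a small modification which needs only polynomially many simplexes. The technical proofs are in two appendices.

The doubling in §4 is in the spirit of the examples of Klee and Minty [8], and of Hansen's exponentially large Pareto sets [5]. The idea of hiding a number problem in an exponential example, used in §5, is that of Disser and Skutella [3]. Their runs have exponentially many iterations, whereas ours have linearly many.

## 2. A Review of Complete Spherical Reduction

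We take the Lipschitz constant to be 1 and write $N=n+1$. Implied constants depend only on $n$. A function, together with a standard domain $H$, is *admissible* if it is 1-Lipschitz and its minimum over the projected top of the initial simplex is attained in $H$ ([11], Assumption 2.1). We do not count the $N$ evaluations which form the initial simplex.

### 2.1. AN INFORMAL REVIEW

The algorithm keeps a system of *standard simplexes* in $R^{n+1}$. These are translated caps of one simplicial cone, with their tops at the level of the least value found. Their union is the *bracket*, and their greatest height is the *variation*. Each evaluation is made over the apex of a deepest simplex.

An evaluation lying $\rho$ above the tops excludes a ball of radius $\rho$ in the plane of the tops. To use this ball on a simplex $T$, algorithm $A^{cs}$ forms the *dummy simplex*, the smallest standard simplex centred on the evaluation point which contains $T$. It then finds the largest inverted simplicial cone whose intersection with the dummy top lies in the ball, and removes this cone from $T$.

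### 2.2. A FORMAL REVIEW

We use dual coordinates, an idea of Baritompa [2]. Let $u_1,\dots,u_N$ be unit vectors in $R^n$ with $u_i\cdot u_j=-1/n$ for $i\ne j$. For $b\in R^N$ write $\Sigma b$ for the sum of its entries and $|b|$ for its Euclidean norm. The unit vectors of $R^N$ are $e_j$, and $\mathbf 1=\sum e_j$.

We let $b$ represent the point $(x(b),\Sigma b)$, where $x(b)=\sum b_ju_j$. Then

$$\|x(b)\|^2=\big(N|b|^2-(\Sigma b)^2\big)/n. \tag{1}$$

With the tops at level 0, the standard simplex with apex $a$ is $T(a)=\{b: b\ge a,\ \Sigma b\le0\}$. Its *height* is $h(a)=-\Sigma a$ and its *centre* is $x(a)$. Its top is a regular simplex of radius $h(a)$.

Suppose that $f(x(a))=\rho\ge0$, and put $h=h(a)$. Write points in the plane of the tops as $a+p$, with $\Sigma p=h$. By (1), the ball is given by $|p|\le R$, where

$$R^2=(n\rho^2+h^2)/N .$$

The dummy simplex of $T(a')$ is $T(a-\mu\mathbf 1)$, where $\mu=\max_j(a_j-a'_j)$. Its top is $\{p\ge-\mu\mathbf 1\}$. An inverted cone with apex $a+\sigma\mathbf 1$ has cross-section $\{p\le\sigma\mathbf 1\}$, and $\sigma$ is raised until the intersection of these two sets reaches the sphere. The procedure of ([11], §3 and Definition A.3) therefore reads as follows.

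DEFINITION 2.1. (Complete spherical reduction). Let

$$\sigma(\mu)=\min\{\sigma:\ \text{some }p\in[-\mu,\sigma]^N\text{ has }\Sigma p=h\text{ and }|p|\ge R\}.$$

If the dummy radius is less than $\rho$, then $\sigma(\mu)=\infty$ and $T(a')$ is deleted. Otherwise, if $a'_j<a_j+\sigma(\mu)$ for all $j$, then $T(a')$ is replaced by its non-empty *children*, where child $j$ is obtained by raising $a'_j$ to $a_j+\sigma(\mu)$. In the remaining case $T(a')$ is unchanged.

Two consequences will be used.

**(F1)** The function $\sigma$ is non-increasing. So if one simplex lies inside another, the same holds for what remains of them. A simplex contained in another can therefore be discarded without affecting later brackets or evaluation points.

**(F2)** Put $d=a'-a$. If some $p\in[\min d,\max d]^N$ has $\Sigma p=h$ and $|p|\ge R$, then $T(a')$ is unchanged. If moreover $|p|>R$ and $\min d<h/N<\max d$, this persists under small changes in $d$, $h$ and $R$, as is seen by moving $p$ slightly towards $(h/N)\mathbf 1$.

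The *size* of a bracket is the least number of standard simplexes of which it is the union. This equals the number of distinct apexes in the system which are minimal in the coordinatewise order.

PROPOSITION 2.1. *After $k$ evaluations the size is at most $nk+1$ for $A$ and $A^s$, at most $(k+1)^n$ for $A^c$, and at most $N^k$ for $A^{cs}$.*

*Proof.* A reduced simplex has at most $N$ children, which gives the first and last bounds. For $A^c$ each evaluation supplies one cone, so each coordinate of an apex takes at most $k+1$ values. Distinct minimal apexes cannot agree in their first $n$ coordinates. ∎

## 3. Prescribing a Run

From now on $n\ge3$. Simplexes of height zero play no part and are ignored.

### 3.1. AN INFORMAL DESCRIPTION

We follow a cluster of almost identical simplexes. One member, the guide, is slightly deeper than the others, and so fixes the evaluation point. The others have slightly larger dummy simplexes, and so lose slightly smaller cones. In this way a small displacement of one facet is copied to another, with a magnification which we control through the function value.

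We can also split the cluster along two routes which arrive at almost the same place. One route magnifies one displacement and the other route magnifies a second. The cluster then has twice as many members, none inside another.

### 3.2. A FORMAL DESCRIPTION

Let a simplex have height $h=\ell s+g$, where $\ell\in\{1,2\}$ and $0<g<s$. A *cut with step $s$* is an evaluation at its centre whose value gives $R^2=\ell s^2+g^2$. The *slope* of the cut is

$$\kappa=\frac{(n-\ell)g}{\ell(s-g)}>0 .$$

The following lemma is proved in Appendix 1.

LEMMA 3.1. *There is a constant $c=c(n)$ such that, if $0\le c(1+\kappa)^2\mu\le g$, then $\sigma(\mu)=s-\varphi(\mu)$, where*

$$\kappa\mu\le\varphi(\mu)\le\kappa\mu\big(1+c(1+\kappa)^2\mu/g\big).$$

A *cluster* consists of a *guide* $T(a)$ and *followers* $T(a-v)$ with small *offsets* $v$. Put $\mu(v)=\max_jv_j$. By (F1) we drop any follower contained in the guide, so that $\mu(v)>0$.

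A cut of the guide turns the cluster into $N$ child clusters. Child cluster $j$ has guide $T(a+se_j)$, and its offsets are obtained by replacing $v_j$ with $\varphi(\mu(v))$.

DEFINITION 3.1. (Moves). A move starts from a guide $T(a)$ of height $D$, and has a small *ratio* $\epsilon$. Put $g=\epsilon D$.

1. A *short $j$-move* is a cut with step $D-g$. Its output is child cluster $j$. Its slope is $(n-1)\epsilon/(1-2\epsilon)$.

2. A *long $j$-move* has an intermediate height $h\in[D/3,D/2)$. The guide is cut with step $D-h$, and its child $j$ is cut with step $h-g$. The output is child cluster $j$ of the second cut. The slope of the move is the product of the two slopes,
$$\frac{(n-1)h}{D-2h}\cdot\frac{(n-1)g}{h-2g}.$$

3. A *fork on $(1,l)$*, with small *shifts* $\delta_1$ and $\delta_l\ge0$, begins with a cut with step $s=(D-g)/2$. Its *first leg* is a long $l$-move on child 1, ending at height $g+\delta_l$. Its *second leg* is a long 1-move on child $l$, ending at height $g+\delta_1$. The first leg has the greater intermediate height. The outputs of the two legs form one cluster. Its guide has apex $G-\delta_le_l-\min(\delta_1,0)e_1$, where $G=a+s(e_1+e_l)$.

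The *active* coordinates are $j$ in the first two cases, and $1$ and $l$ in the third.

Slopes of legs are quoted with the shifts ignored. The slope of a long move or leg increases continuously with $h$, from $O(\epsilon)$ to infinity. We may therefore prescribe the slope in place of $h$, and the first leg of a fork is the one with the greater slope.

The first cut of a long move has slope at least 1, so it makes the new entry the largest. Thus a short or long $j$-move of slope $\kappa$ acts on offsets by

$$v_j\leftarrow\kappa\,\mu(v). \tag{2}$$

For a fork, let $\kappa_0$ be the slope of the first cut, $\kappa'$ and $\kappa''$ the slopes of the legs, and $\lambda$ the slope of the last cut of the second leg. Each member, including the guide, has two descendants. Their offsets from $G$ are found by carrying out, from left to right,

$$v_1\leftarrow\kappa_0\mu(v),\qquad v_l\leftarrow\delta_l+\kappa'\mu(v),\qquad v_1\leftarrow\min\{v_1,\ \delta_1+\lambda\max_{j\ne1}v_j\}, \tag{3}$$

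$$v_l\leftarrow\kappa_0\mu(v),\qquad v_1\leftarrow\delta_1+\kappa''\mu(v). \tag{4}$$

In (2)–(4), multiplication by a slope stands for the corresponding function $\varphi$, or the composite of two such functions. Lemma 3.1 bounds the difference.

The last step of (3) arises because the second leg finishes later, so that its last cut also acts on the output of the first leg. That cut is made at an apex $G-s'e_1$, with $s'$ comparable to $D$. For $T(G-v)$ it gives $\mu=\max_{j\ne1}v_j$. The apex of the cone removed has first coordinate $G_1-\delta_1-\varphi(\mu)$, and its other coordinates exceed those of $G$ by far more than $g$. So $T(G-v)$ changes exactly when $v_1>\delta_1+\varphi(\mu)$, and then only child 1 is non-empty.

DEFINITION 3.2. (Programme). A programme is a finite sequence of moves, each applied to the output of its predecessor. The first is a short 1-move on a single simplex of height 1. Let $\epsilon_i$ and $D_i$ be the ratio and starting height of move $i$, and let $D_*$ be the height of the last output guide. The programme is *$C$-regular* if the following hold.

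**(P1)** Each $\epsilon_i\le1/C$, and each long move or leg in move $i$ has slope at least $C\epsilon_i$.

**(P2)** Let a coordinate be active in move $i$, which is not the last. Let $i'$ be the next move in which it is active, or the last move if there is none. Then $C\epsilon_i\le\prod_{i<j<i'}\epsilon_j$, where the factor $\epsilon_{i+1}$ is omitted if move $i+1$ is not a fork.

**(P3)** All shifts and all entries of offsets are at most $D_*/C^2$ in absolute value. In each cluster which is cut, every follower has $\Sigma v<0$.

Condition (P2) will make the prescribed values compatible with the Lipschitz constant. Condition (P3) makes the algorithm select the guides. The next theorem is proved in Appendix 2.

THEOREM 3.1. *Let $n\ge3$, and let $C$ be sufficiently large in terms of $n$. For each $C$-regular programme there is an admissible function*

$$f(x)=\max\Big\{0,\ \max_{z\in Z}\big(\rho_z-\|x-z\|\big)\Big\},\qquad Z\text{ finite}, \tag{5}$$

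*on which $A^{cs}$ behaves as follows, however ties are broken.*

*(i) It carries out the moves in order, and the variation exceeds $2D_*$ until the last is complete. On completion of each move, the system consists of its output cluster and of simplexes disjoint from that cluster.*

*(ii) The last output cluster stays unchanged until one of its members is evaluated. That evaluation is within $2D_*$ of the centre of the last guide. All other evaluations are more than $4D_*$ from this centre.*

*(iii) The number of evaluations needed to reach variation zero is at most $4^N$, plus $N$ for each short move, $2N$ for each long move and $5N$ for each fork.*

## 4. Storage

THEOREM 4.1. *For each $n\ge3$ there is a constant $c_n>0$ with the following property. For every $k$ there is an admissible function on which, within $k$ evaluations and however ties are broken, the bracket of $A^{cs}$ has size at least*

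$$c_n\,2^{k/(8n+8)} .$$

*The greatest size which can occur within $k$ evaluations is therefore $2^{\Theta(k)}$.*

One programme serves for this theorem and the next. Fix $C\ge1000N^2$ as in Theorem 3.1. Given integers $q_1,\dots,q_m\ge C$, put

$$Q=q_1\cdots q_m,\qquad \Lambda=Q^3,\qquad \epsilon=\Lambda^{-2m-4},\qquad \kappa_0=\frac{(n-2)\epsilon}{1-3\epsilon}.$$

Thus $\kappa_0$ is the slope of the first cut in a fork of ratio $\epsilon$, and $\epsilon<\kappa_0<n\epsilon$. Let $\delta=\Lambda^{-c'm^3}$, where $c'=c'(n)$ is a large integer. Let $\eta=\delta^2$, and let $\gamma\in[0,\eta]$ be a parameter. The moves are listed in Table I.

*Table I. The programme. The rounds are carried out for $i=1,\dots,m+1$, and each contains one fork.*

| Part | Move | Ratio | Prescribed slopes | Shifts |
|---|---|---|---|---|
| Opening | short 1-move | $\epsilon$ | | |
| | fork on $(1,4)$ | $\epsilon\times$ product of later ratios | $2,\ 1$ | $\delta_1=\eta,\ \delta_4=\delta$ |
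| Round $i$ | long 3-move | $\epsilon^4$ | $\Lambda^2\epsilon$ if $i=1$, else $\Lambda^2\kappa_0$ | |
| | short 2-move | $\Lambda\epsilon$ | | |
| | fork on $(1,2)$, if $i\le m$ | $\epsilon$ | $q_i,\ q_i\kappa_0$ | $\delta_1=0,\ \delta_2=\delta$ |
| | fork on $(1,2)$, if $i=m+1$ | $\epsilon$ | $\Lambda^4,\ \Lambda\kappa_0$ | $\delta_1=-\gamma,\ \delta_2=0$ |
| Closing | short 2-move | $\epsilon^2$ | | |
| | short 3-move | $\Lambda\epsilon$ | | |
| | short 4-move | $\epsilon^2$ | | |

Each intermediate height is taken to be a rational multiple of the starting height, chosen so that the slope lies between the listed value and $1+\Lambda^{-2}$ times it. We write $\doteq$ for equality up to a factor between $1-1/\Lambda$ and $1+1/\Lambda$.

LEMMA 4.1. *For $c'$ large enough the programme is $C$-regular. The products in (2)–(4) may be computed with the listed slopes, with accumulated relative error below $1/\Lambda$. The last step of (3) has no effect except in round $m+1$.*

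*Proof.* Condition (P1) is immediate. The product in (P2) is empty except in the following cases, and in each it is at least $C$ times the ratio of the move.

- For the opening fork it is at least the product of all later ratios.
- For a long 3-move it is $\epsilon$, or $\epsilon^3$ in round $m+1$.
- For coordinate 1 of a fork on $(1,2)$ it is $\Lambda\epsilon$.

There are $O(m)$ cuts. Their heights and slopes, and the reciprocals of these, are at most $\Lambda^{O(m^2)}$.

The opening fork creates one follower, with offset $\eta e_1-\delta e_4$. By (2)–(4), positive entries of later offsets, measured from the current guide, are at most $\Lambda^{O(m^3)}\eta$. For large $c'$ this is at most $\delta^{3/2}$. Negative entries are at least $-\delta$. Every follower in a cluster which is cut has $v_4=-\delta$. Hence (P3) holds.

In the opening fork and in rounds $i\le m$, the second term of the minimum in (3) is at least $\lambda\delta/2>\delta^{3/2}$. So the last step of (3) has no effect there.

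By Lemma 3.1 and the choice of intermediate heights, each cut contributes a relative error of at most $\Lambda^{-2}+\Lambda^{O(m^2)}\delta$, including the effect of the shifts on its slope. Taking maxima does not increase relative errors. On passing to a new guide, the shift $\delta$ either cancels exactly or leaves a negative entry, which never determines $\mu$. Since $\Lambda\ge C^{3m}$, the accumulated error is below $1/\Lambda$. ∎

For a set $S$ of indices write $\pi_S=\prod_{j\in S}q_j$. Put

$$Q_i=q_1\cdots q_{i-1},\qquad B_i=\kappa_0^{\,i-1}\eta,\qquad A_i=\Lambda^{2i-2m-4}B_i .$$

LEMMA 4.2. *Just before the fork of round $i$ there is one follower for each $S\subseteq\{1,\dots,i-1\}$. Its offset satisfies*

$$v_1\doteq B_iQ_i/\pi_S,\qquad 0\le v_2\le A_i/2,\qquad v_3\doteq A_i\pi_S,\qquad v_4=-\delta,$$

*and its other entries are zero.*

*Proof.* In round 1 we have $v_1=\eta$. The 3-move gives $v_3\doteq\Lambda^2\epsilon\eta=A_1$, and the 2-move gives $v_2\le2n\Lambda\epsilon\eta\le A_1/2$.

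Suppose that the statement holds for some $i\le m$. The definitions give

$$QA_i\le Q\Lambda^{-2}B_i,\qquad \kappa_0QB_i\le nQ\Lambda^{-2}A_i. \tag{6}$$

So $v_1$ is the largest entry, while $v_3$ is the largest once $v_1$ has been multiplied by $\kappa_0$. Apply (3) and (4), and measure from the new guide. The first three entries of the two descendants are

$$(\kappa_0v_1,\ q_iv_3,\ v_3)\qquad\text{and}\qquad(q_i\kappa_0v_1,\ \kappa_0v_1-\delta,\ v_3).$$

Label them $S\cup\{i\}$ and $S$ respectively. The second descendant of the guide lies in the new guide and is dropped.

The descendant with label $S'$ now has $v_1\doteq B_{i+1}Q_{i+1}/\pi_{S'}$. By (6) it has $\mu(v)\doteq A_i\pi_{S'}$. The next 3-move therefore gives $v_3\doteq\Lambda^2\kappa_0A_i\pi_{S'}=A_{i+1}\pi_{S'}$. All entries are still at most $2QA_i$, so the 2-move gives $v_2\le3n\Lambda\epsilon QA_i\le A_{i+1}/2$. ∎

*Proof of Theorem 4.1.* Let the $q_i$ be distinct primes, and take $\gamma=0$. The numbers $\pi_S$ are then distinct integers not exceeding $Q$, so any two differ by a factor of at least $1+1/Q$.

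Consider the cluster just before the fork of round $m+1$. By Lemma 4.2, as $\pi_S$ increases, $v_3$ strictly increases and $v_1$ strictly decreases. So none of the $2^m$ followers contains another. None lies in the guide, since $v_1>0$, and by Theorem 3.1(i) none lies in any other simplex. The size is therefore at least $2^m$.

By Theorem 3.1(iii) the whole run has at most $4^N+8N(m+3)$ evaluations. Take the largest $m$ for which this is at most $k$. Small values of $k$ are covered by the choice of $c_n$. Proposition 2.1 gives the upper bound. ∎

## 5. Computation

A large bracket may have a short description, since the list of evaluations determines it. We now show that the difficulty lies in the run itself.

An *instance* consists of an admissible function of the form (5), a tolerance $\beta>0$ and a ball $U$. Points are given by rational dual coordinates. The numbers $\rho_z^2$, $\beta$ and the radius of $U$ are rational. The algorithm stops as soon as the variation is at most $\beta$.

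THEOREM 5.1. *For each fixed $n\ge3$, it is NP-hard to decide whether $A^{cs}$ evaluates $f$ at a point of $U$ before stopping. This holds even for instances in which the answer does not depend on how ties are broken, and the number of evaluations is at most linear in the length of the instance.*

*Proof.* We use the NP-complete problem SUBSET PRODUCT ([4], Problem SP14): given positive integers $q_1,\dots,q_m$ and $t$, is $\pi_S=t$ for some $S$? We may discard factors equal to 1 and assume that $t\le Q$. Raising all the numbers to a fixed power ensures that $q_i\ge C$.

Use the programme of Table I, and write $A=A_{m+1}$ and $B=B_{m+1}=\Lambda^2A$. Let $\lambda$ be the slope of the last cut of the second leg in round $m+1$. Definition 3.1 gives $\kappa_0\le\lambda\le7n\epsilon$. Put

$$W=\kappa_0BQ,\qquad \Gamma=\lambda\Lambda^4A,\qquad \gamma=(t-\tfrac12)\Gamma .$$

Then $\Gamma\ge Q^2\Lambda W$. Since $\epsilon\le\Lambda^{-6}$, we also have $W<A$ and $\gamma<A\le\eta$.

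*The last fork.* Both descendants of the guide have offset $-\gamma e_1$ from $G$, and so coincide with the new guide. By Lemma 4.2 and (6), the first descendant of follower $S$ has $v_2\doteq\Lambda^4A\pi_S$. Measured from the new guide, (3) gives it

$$v_1=\min\{\gamma+W',\ \Gamma'\},\qquad\text{where } W'\doteq W/\pi_S,\quad \Gamma'\doteq\Gamma\pi_S .$$

If $\pi_S\ge t$, then $\Gamma'\ge(t-\frac14)\Gamma>\gamma+2W$, so $v_1=\gamma+W'$. If $\pi_S\le t-1$, then $v_1\le\Gamma'<\gamma$. By (4), every second descendant has $v_1\le2\Lambda W<\gamma$.

*The closing moves.* These leave $v_1$ unchanged, and make $v_2$, $v_3$ and $v_4$ non-negative. Before them all entries are at most $2\Lambda^4QA$, so the 2-move gives

$$v_2\le3n\epsilon^2\Lambda^4QA\le3nW/\Lambda .$$

All entries are now at most $2QA$. The remaining two moves therefore give

$$v_3,\ v_4\le3n\Lambda\epsilon QA\le3nW/\Lambda .$$

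A follower in the last cluster thus has height between $D_*+v_1$ and $D_*+v_1+9nW/\Lambda$.

*The decision.* If some $\pi_S$ equals $t$, the greatest height in the last cluster is at least

$$D_*+\gamma+W/t-W/\Lambda .$$

If not, it is at most

$$D_*+\gamma+W/(t+1)+(9n+1)W/\Lambda .$$

Put $\beta=D_*+\gamma+W/(t+\frac12)$. Both $W/t$ and $W/(t+1)$ differ from $W/(t+\frac12)$ by at least $W/(6Q^2)$, which exceeds $(9n+1)W/\Lambda$. So $\beta$ lies strictly between the two bounds. Also $\beta<2D_*$.

Let $U$ have radius $2D_*$ about the centre of the last guide. By Theorem 3.1, an evaluation is made in $U$ if and only if the last cluster has a member of height greater than $\beta$. This happens if and only if some $\pi_S$ equals $t$. There are $O(m)$ evaluations.

Finally, each intermediate height can be found by bisection, using $O(m^2\log\Lambda)$ binary digits. The function in Appendix 2 has $O(m)$ cones, whose data are computed by rational arithmetic from the guides alone. Hence the instance is constructed in polynomial time. ∎

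COROLLARY 5.1. *Fix $n\ge3$. Unless P = NP, no procedure lists the evaluation points of a run of $A^{cs}$, to a requested number of digits, in time polynomial in the length of the instance, the number of digits and the number of evaluations.*

*Proof.* By Theorem 3.1(ii), locating the points to within $D_*/2$ decides the instances above, and $\log(1/D_*)$ is polynomial in their length. ∎

In contrast, Proposition 2.1 shows that in fixed dimension $k$ iterations of $A$, $A^s$ or $A^c$ need only polynomially many arithmetic operations and square roots, provided that redundant simplexes are discarded.

## 6. Rounding

The lower bounds depend on the response of the removed cone to very small changes in the dummy simplex. This suggests a remedy.

Fix $\theta>0$, and consider an evaluation lying $\rho>0$ above the tops. In *rounded reduction*, a dummy radius $d\ge\rho$ is increased to the least number of the form $\rho(1+\theta)^j$, with $j\ge0$ an integer, which is at least $d$. In all other respects the algorithm is $A^{cs}$.

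PROPOSITION 6.1. *After $k$ evaluations with rounded reduction the size is at most $(Jk+1)^n$, where $J=1+\lceil\log n/\log(1+\theta)\rceil$. Each reduction removes no more than $A^{cs}$ would, and no less than $A^{cs}$ would with a ball of radius $\rho/(1+\theta)$.*

*Proof.* When $d\ge n\rho$ the ball lies in the dummy top, and the unaccelerated cone is removed. So each evaluation supplies at most $J$ cones, and the count in Proposition 2.1 applies.

Let $\tau(d,\rho)$ be the radius of the cross-section removed by $A^{cs}$. It is homogeneous of degree one, and non-increasing in $d$ by (F1). For the rounded radius $d'$ we therefore have

$$\tau(d,\rho)\ge\tau(d',\rho)\ge\tau((1+\theta)d,\rho)=(1+\theta)\,\tau\big(d,\rho/(1+\theta)\big). \qquad ∎$$

REMARKS. (i) The function in Theorem 4.1 depends on $k$, and has very fine features. The results concern the worst case in exact arithmetic, and do not conflict with the trials in [11].

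(ii) The construction uses a fourth dual coordinate to keep the guide deepest. We do not know whether the size is polynomially bounded when $n=2$.

## Appendix 1: The Slope of a Cut

*Proof of Lemma 3.1.* Put $\nu=n-\ell$ and $w=g+\ell\varphi+\nu\mu$. Suppose that $\varphi\ge0$ and $w\le s-\varphi$. The vertices of

$$\{p\in[-\mu,s-\varphi]^N:\ \Sigma p=h\}$$

are then the vectors with $\ell$ entries $s-\varphi$, one entry $w$ and $\nu$ entries $-\mu$. On expanding, we find that their squared norm equals $R^2$ exactly when

$$\varphi=\kappa\mu+\frac{\kappa E}{2g\nu},\qquad E=\ell\varphi^2+(\ell\varphi+\nu\mu)^2+\nu\mu^2 .$$

For $\kappa\mu\le\varphi\le2\kappa\mu$ we have $0\le E\le c(1+\kappa)^2\mu^2$, if $c$ is large. The intermediate value theorem gives a solution in the stated range.

For this solution, $(\ell+1)\varphi+\nu\mu\le(6\kappa+\nu)\mu\le\nu g/(\ell\kappa)=s-g$, again for large $c$. So $w\le s-\varphi$, as assumed. Any smaller upper bound excludes all these vertices, and leaves only points with $|p|<R$, by strict convexity. Hence $\sigma(\mu)=s-\varphi$. ∎

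## Appendix 2: The Test Functions

We prove Theorem 3.1 by defining $f$, checking its values and then following the run.

### THE FUNCTION

Take the standard domain with centre 0 and radius $r=1+2/n$. A *lattice simplex* is a simplex $T(a)$ with $a$ integral, $a\ge-\mathbf 1$ and $h(a)\ge1$. There are $\binom{2N-1}{N}<4^N$ of them. The programme is applied to the *corner* $T(ne_1-\mathbf 1)$, which has height 1.

The guides which are cut in the programme are called *main*. Unused children of the last cut of a move or leg are called *debris*, as is the final output guide. Unused children of the other cuts are called *side* simplexes. The same words describe their clusters.

Define $f$ by (5), using the following points and values.

| Point $z$ | Value $\rho_z$ |
|---|---|
| dual vertex $-ru_j$ | $1$ |
| centre of a lattice simplex of height $h$, other than the corner | $\sqrt{h(N-h)/n}$, so that $R^2=h$ |
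| centre of a main simplex | the value required by its cut |
| centre of a side simplex of height $h$ | $(1+1/C)h$ |
| centre of a debris simplex of move $i$ | $5N\epsilon_iD_i$ |

Clearly $f$ is 1-Lipschitz, and $f(z)\ge\rho_z$ on $Z$. The *ball of $z$* has centre $z$ and radius $\rho_z$.

### THE LIMITING SHAPE OF A MOVE

Scale a fork so that $D=4$, and measure apexes from that of its guide. By (P1) and (P3), as $C\to\infty$ its clusters tend uniformly to the simplexes in Table II. Here $\omega=\sqrt{(n-1)/(2n)}$, so $1/\sqrt3\le\omega<1/\sqrt2$.

Up to relabelling, a long move has as its limit the part descending from $2e_1$, and a short move the part descending from $2e_1+e_l$. We use finitely many strict inequalities for these limits. All of them hold for the actual moves once $C$ is large.

*Table II. The limit of a fork.*

| Kind | Apexes | Height | $R^2$ | Value |
|---|---|---|---|---|
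| main | $0$ | 4 | 8 | $4\omega$ |
| main | $2e_1,\ 2e_l$ | 2 | 2 | $2\omega$ |
| side | $2e_j\ (j\ne1,l)$ | 2 | 4 | 2 |
| main | $2e_1+e_l,\ e_1+2e_l$ | 1 | 1 | 1 |
| side | $2e_1+e_j\ (j\ne l),\ \ 2e_l+e_j\ (j\ne1)$ | 1 | 1 | 1 |
| debris | $2e_1+e_l+e_j\ (j\ne l),\ \ e_1+2e_l+e_j\ (j\ne1)$ | 0 | 0 | 0 |
| output | $G=2e_1+2e_l$ | 0 | | |

### THE VALUES

We claim that $f(z')=\rho_{z'}$ at each point $z'\in Z$ which is not a debris centre. It suffices to show that

$$\rho_z-\|z-z'\|\le\rho_{z'}\qquad\text{for all }z\in Z. \tag{7}$$

This is automatic if $\rho_z\le\rho_{z'}$, or if $z'$ is outside the open ball of $z$.

*Case 1: Neither point belongs to the programme.* Both values are distances to the lattice $L=\{x(b):b\text{ integral},\ \Sigma b=0\}$, which gives (7). For a lattice simplex this follows from (1), since the least value of $|p|^2$ over integral $p$ with $\Sigma p=h$ is $h$. For a dual vertex,

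$$\|x(b)+ru_j\|^2-1=\frac Nn\Big(|b|^2+2rb_j+\frac4n\Big).$$

This is positive if $b_j\ge0$. If $b_j=-y<0$, then $|b|^2\ge y^2+y$, so the last factor is at least $(y-1)(y-4/n)\ge0$. It vanishes at $b=e_i-e_j$, so the distance is 1.

*Case 2: Exactly one point belongs to the programme.* Programme values are below 1. The other values are at least 1, except for the value 0 at the origin, which is at least $n-1$ from every programme centre. So (7) holds if $z$ belongs to the programme.

Suppose instead that $z'$ does. The cone at $z$ has value strictly below 1 at the centre of the corner. Otherwise its open ball would contain all but at most one point of the closed unit ball there, and hence a point of $L$. The value assigned to the corner tends to 1 as $C\to\infty$, so (7) holds at its centre.

Later main and side centres tend to $x(b)$, where $b=Ne_1-\mathbf 1$. For any lattice simplex $T(a)$, the vector $b-a$ has sum $h$ and no positive entry except the first. So $|b-a|^2>h$ unless $T(a)$ is the corner. Also $x(b)=Nu_1$ is at least $N-r>1$ from each dual vertex. Hence $x(b)$ is outside the closed ball of $z$, and (7) follows.

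*Case 3: The point $z$ belongs to the same move as $z'$, or to a later one.* Values for debris and for later moves vanish in the limit. For main and side simplexes, Table II gives the following.

| Heights | Distance between centres | Difference of values |
|---|---|---|
| 4 and 2 | $2$ | $<1.5$ |
| 4 and 1 | $\ge\sqrt{5-4/n}>1.9$ | $<1.83$ |
| 2 and 2 | $>2$ | $<1$ |
| 2 and 1, parent and child | $1$ | $<0.5$ |
| 2 and 1, otherwise | $>2\sqrt2-1$ | $\le1$ |
| 1 and 1 | $>0$ | $0$ |

So (7) holds strictly in the limit.

*Case 4: The point $z$ belongs to move $i$, and $z'$ to move $j>i$.* In Table II, $|G-a|^2>R^2$ except for the main simplexes of heights 4 and 1. So only the first cut of a fork and the last cut of a move or leg need attention.

Consider such a cut. Its step satisfies $s\ge D_i/5$. Let $\hat a$ be the apex of its retained child, say child $k$. For the first cut of a fork take $\hat a=G$ and $k=1$. Put $g=h(\hat a)\le2D_{i+1}$, and write the point over $z'$ in the plane of the tops as $\hat a+p$.

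The apex $\hat a$ differs from that of the next guide only by shifts. The simplex centred at $z'$ has height at least $D_j/5$. So every entry of $p$ is at least $D_j/(6N)$. Moreover, a move $i'$ in which $k$ is active raises coordinate $k$ by more than $D_{i'}/3$. With $i'$ as in (P2), it follows that

$$p_k\ge D_{\min(j,i')}/(6N). \tag{8}$$

Since $p\ge0$, the point $z'$ is outside the open ball of $z$ if $2sp_k+|p|^2\ge g^2$. For this it suffices that

$$sp_k\ge g\,(g-\max p). \tag{9}$$

The right side is at most $4D_{i+1}^2$. If $j\ge i+2$ and move $i+1$ is not a fork, that move puts all but $2D_{i+2}$ of the sum of $p$ into one entry. The right side is then at most $4D_{i+1}D_{i+2}$.

By (P3), a quotient of starting heights is within a factor 2 of the corresponding product of ratios. So for large $C$, (9) follows from (8) and (P1) when $j=i+1$, and from (8) and (P2) when $j\ge i+2$.

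This proves the claim. In particular $f\ge0=f(0)$, so $f$ is admissible.

### THE START OF THE RUN

All dual vertices have value 1. By ([11], Definition A.1), the initial simplex has its top at level 1 and its apex over the origin at level $1-nr=-N$. In dual coordinates this apex is $-\mathbf 1$. The first evaluation gives 0 and leaves the simplexes $T(e_j-\mathbf 1)$. The tops stay at level 0 from then on.

When $R^2=h$ with $h$ an integer, we have $\sigma(0)=1$. So evaluating a lattice simplex $T(a)$ other than the corner replaces it by the simplexes $T(a+e_j)$.

For any other lattice simplex then present, $d=a'-a$ is a non-zero integral vector with $0\le\Sigma d<N$. Hence $\min d\le0$ and $\max d\ge1$. By (F2), applied to a vector of $h$ ones and $N-h$ zeros, that simplex is unchanged.

The same argument applies when the corner is evaluated, since its $R$ is below 1. It also shows that the other evaluations of height 1 leave the children of the corner unchanged. So each lattice simplex is evaluated at most once, after which only the children of the corner remain. This completes the first move.

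### THE REST OF THE RUN

We argue by induction on the moves. Debris may be reduced by any evaluation, and we make no assumption about what is left of it.

*Debris.* Put $g=\epsilon_iD_i$, and suppose that a remnant of a debris cluster of move $i$ is evaluated. All tops in that cluster lie within $2g$ of the centre of its guide. So the value is at least $(5N-2)g$. Each dummy simplex has radius at most $4ng$, since a top of that radius contains a ball of radius $4g$. The whole cluster is therefore deleted.

This evaluation comes after the main and side clusters of move $i$ have gone, since they are deeper. We check that it changes no simplex inside the output cluster of move $i$, unless that cluster is itself the one evaluated. In the units of Table II, the Lipschitz condition at the parent's centre bounds the value by 2. So in the limit $h=0$ and $R^2\le4n/N<4$, while $\min d=-1$ and $\max d=1$. Now (F2) applies with $p=(1,1,-1,-1,0,\dots,0)$.

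Thus each debris cluster costs at most one evaluation, and has no effect on later moves.

*Main and side clusters.* Within a move these are selected in decreasing order of the heights in Table II. In a main cluster the guide is selected, by (P3), and it receives the prescribed cut.

In a side cluster of height $h$, any member may be selected. Put $\zeta=D_*/C^2$. The value is within $N\zeta$ of $(1+1/C)h$, and every member has dummy radius at most $h+3N\zeta$. So the whole cluster is deleted.

It remains to exclude interference between clusters. We apply (F2) to Table II.

- An evaluation of height 2 has $R^2\le4$. For any other main or side cluster present, $\min d\le-1$ and $\max d\ge2$. Take $p=(2,1,-1,0,\dots,0)$.
- An evaluation of height 1 has $R^2=1$. For any other cluster of height 1, $\min d\le-1$ and $\max d\ge1$. The same holds for the output cluster if the evaluation is of a side cluster. Take $p=(1,1,-1,0,\dots,0)$.

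The only remaining interaction is that of the last cut of a second leg with the output of the first leg, and this is recorded in (3). The move is therefore carried out as prescribed.

In Table II, all main, side and debris centres other than the output are at distance at least 1 from $x(G)$. The lattice centres are at distance at least 1 from $Nu_1$. Until the last move is complete, some lattice simplex, main cluster or side cluster has height above $2D_*$. These facts give (i) and (ii).

Finally, each main, side or debris cluster is evaluated at most once. A short move has $N$ of these, a long move $2N$ and a fork $5N-1$. Adding the lattice simplexes and the final output gives (iii). ∎
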